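# How Many Controls Can a Latent-Type Event-study Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a type-specific parallel trend, long pretreatment series reveal latent types when a fixed number of controls enter linearly (Shin, 2024). We determine how far this extends to a control with $J$ categories. We assume finitely many types that are well separated within each category, weakly dependent errors with nearly equal variances, and treatment timing whose distribution depends only on the type and differs across types. The minimax rate for the type-specific ATT is then $\min\{1,\ n^{-1/2}+J/(n\log n)\}$. The estimator that observes the types can be matched to first order if and only if $J=o(\sqrt n\log n)$. The lower bound holds for any pretreatment length, even with two types, additive dummies and a known assignment model. When the control is also independent of the type, and the joint distribution of control, type and timing is known, we find the minimax rate for every such distribution. Its exponent is set by a polynomial interpolation problem on the rows of the type-by-cohort table.

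**Keywords**: event-study, difference-in-differences, latent types, many controls, minimax rate, polynomial interpolation

**JEL classification codes**: C13, C14, C23

## 1 Introduction

Event studies often weaken the parallel trend assumption by conditioning on controls. A correct model of treatment timing then spares the researcher any model of how the controls shape the trend (Abadie, 2005; Callaway and Sant'Anna, 2021). Shin (2024) adds a latent type with finite support to the conditioning set. He recovers the types from a long pretreatment series and shows that the resulting diff-in-diff estimator behaves as if they were observed. With controls, his Theorem 2 and Corollary 3 use a linear pretreatment model of fixed dimension. As his Appendix C.4 notes, the linear model remains in place even when timing is modeled. We ask how much of it can be removed.

To see the difficulty, take two types $k_i\in\{1,2\}$ and a categorical control $X_i$, such as a county-by-industry cell. Suppose that before treatment
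$$
Y_{it}-Y_{it-1}=k_i+\theta_{X_i}+U_{it}. \tag{1}
$$
This is Shin's linear model with dummy controls, under the constant slope restriction of his application. A long series shows whether two units in the same cell share a type. But a unit with slope zero that is alone in its cell may have $(k_i,\theta_{X_i})=(1,-1)$ or $(2,-2)$. Further pretreatment periods cannot settle this.

We measure the cost of this ambiguity in a favorable setting. Timing depends only on the type, so a researcher who saw the types could ignore the control and obtain a $\sqrt n$-consistent estimator. Trends may interact freely with type and cell, subject to separation within each cell.

Firstly, with $J$ cells, the best attainable rate for the type-specific average treatment effect on the treated (ATT) is
$$
\min\left\{1,\ \frac1{\sqrt n}+\frac{J}{n\log n}\right\}.
$$
Shin's conclusion that estimating the types is asymptotically free can be retained exactly when $J=o(\sqrt n\log n)$. The lower bound holds within (1), with a known assignment model. The upper bound needs neither linearity nor knowledge of the timing probabilities. It replaces type labels with signed weights, since classifying units first can leave a bias of order $J/n$.

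Secondly, suppose that the control is independent of the type and that the joint distribution of control, type and timing is known. Regard the rows of the type-by-cohort probability table as $K$ points. Let $m-1$ be the least degree of a polynomial that vanishes at every row but the $k$-th. With equally likely cells, the minimax rate for the ATT of type $k$ is
$$
\min\left\{1,\ \frac1{\sqrt n}\Big(1+\frac Jn\Big)^{(m-1)/2}\right\}.
$$
We obtain the corresponding rate for every distribution of cells and every linear combination of the type-specific effects. With two cohorts and equally common types, $m=K$. Staggered adoption can bring $m$ down to two. With a continuous control and unrestricted trends, no estimator is uniformly consistent, so an assignment model cannot replace all restrictions on trends once types are latent.

This paper relates to the literature on grouped panel data, such as Bonhomme and Manresa (2015). Mugnier (2022) classifies by comparing units with one another, as our first step does. Dzemski and Okui (2021) allow misclassification caused by noise, and Ahn and Kasahara (2026) use Markov restrictions to handle latent types in short panels. The obstacle studied here remains when the pretreatment series is infinite.

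The closest statistical work concerns discrete confounders. Robins and Ritov (1997) explain how a known propensity score avoids the curse of dimensionality. Zeng, Balakrishnan, Han and Kennedy (2024) prove a lower bound of order $n^{-1/2}+J/(n\log n)$ for the average treatment effect when an unknown propensity score varies freely over $J$ cells. Tan and Syrgkanis (2026) report a matching estimator. That lower bound does not apply to our model, in which the assignment model is known and the control is independent of timing. Nor does their estimator recover effects by latent type. Our Chebyshev weights and moment-matching priors adapt those of Wu and Yang (2019), whose duality argument goes back to Lepski, Nemirovski and Spokoiny (1999). Section 5 uses higher-order U-statistics in the spirit of Robins, Li, Tchetgen and van der Vaart (2008). The order $m$ is related in spirit to the group sizes that identify finite mixtures (Vandermeulen and Scott, 2019). To our knowledge, its role as an exact minimax exponent is new.

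Section 2 sets out the model and Section 3 the estimator. Section 4 gives the matching bounds. Section 5 treats the known design. All theorems are proved in the Appendix.

## 2 Model

We observe $n$ iid units in periods $t=-T_0-1,\dots,T_1-1$. Unit $i$ has a latent type $k_i\in\{1,\dots,K\}$ with $K\ge2$, and an observed cell $X_i\in\{1,\dots,J\}$. Its treatment timing $E_i$ lies in a set $\mathcal E\subset\{0,\dots,T_1-1,\infty\}$ of $G\ge2$ cohorts that includes $\infty$. The outcome is $Y_{it}=Y_{it}(E_i)$, where $Y_{it}(g)$ is the potential outcome under timing $g$. Write $p_x=\Pr\{X_i=x\}$.

Fix a treated cohort $e$ and a period $\tau\ge e$. Let
$$
W_i=Y_{i\tau}-Y_{i,e-1},\qquad \mathcal C_1=\{e\},\qquad \mathcal C_0=\{g\in\mathcal E:g>\tau\}.
$$

**Assumption 1** (Type-Specific Parallel Trend and No Anticipation). *For every $t$, and every $g>t$,*
$$
\mathbf E[Y_{it}(\infty)-Y_{it-1}(\infty)\mid k_i,X_i,E_i]=\delta_t(k_i,X_i),\qquad \mathbf E[Y_{it}(g)-Y_{it}(\infty)\mid k_i,X_i,E_i]=0.
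$$

**Assumption 2** (Type-Specific Timing). *For all $k,g,x$ and $l\ne k$,*
$$
\Pr\{E_i=g\mid k_i=k,X_i=x\}=\pi_k(g)\ge\tfrac1M,\qquad q_k:=\Pr\{k_i=k\}\ge\tfrac1M,\qquad \|\pi_k-\pi_l\|\ge\tfrac1M.
$$

**Assumption 3** (Separation and Regularity). *Let $U_{it}=Y_{it}-Y_{it-1}-\delta_t(k_i,X_i)$ for $t<0$.*

**a.** *(well-separated types) $|\delta_t(k,x)|\le M$, and $T_0^{-1}\sum_{t=-T_0}^{-1}(\delta_t(k,x)-\delta_t(l,x))^2\ge1$ for all $x$ and $k\ne l$.*

**b.** *(errors) Given $(k_i,X_i,E_i)$, the sequence $\{U_{it}\}_{t<0}$ is strongly mixing with $\alpha[s]\le M\exp(-s^{d_0}/M)$, and $\Pr\{|U_{it}|\ge u\}\le M\exp(-u^{d_0}/M)$. Its conditional variances have a time average within $1/10$ of $\sigma^2$.*

**c.** *(moments) $\mathbf E[W_i^4\mid k_i,X_i,E_i]\le M$ and $\mathrm{Var}(W_i\mid k_i,X_i,E_i)\ge1/M$.*

**d.** *(long pretreatment) $n\le T_0^{\nu}$.*

Let $\mathcal F_J$ be the class of distributions satisfying Assumptions 1–3. The quantities $K$, $T_1$, $M$, $\sigma>0$, $d_0\in(0,1]$ and $\nu$ are fixed and known, while $J$ and $T_0$ may depend on $n$. We take $M$ large enough, given $K,T_1,\sigma$, for the class to contain the Gaussian examples of Appendix B. The constant 1 in Assumption 3-a fixes the unit of measurement. The joint distribution of $(X_i,k_i)$ is restricted only through $q$.

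Assumption 2 and the condition on variances are stronger than their counterparts in Shin (2024). They limit the scope of our upper bounds and strengthen our lower bounds. Because trends are unrelated across cells, a type is named by its timing distribution $\pi_k$.

The parameter of interest is Shin's $ATT_\tau(k,e)$, which we abbreviate as $\beta(k)$. Since $X_i$ and $E_i$ are independent given $k_i$,
$$
\begin{aligned}
\beta(k)&:=\mathbf E[Y_{i\tau}(e)-Y_{i\tau}(\infty)\mid k_i=k,E_i=e]\\
&=\mathbf E[W_i\mid k_i=k,E_i\in\mathcal C_1]-\mathbf E[W_i\mid k_i=k,E_i\in\mathcal C_0].
\end{aligned}\tag{2}
$$
The *oracle* $\tilde\beta(k)$ is the sample analog of (2) computed with the true types. It is $\sqrt n$-consistent and asymptotically normal, uniformly over $\mathcal F_J$ and $J$. For $w\in\mathbb R^K$, let $\beta_w=\sum_kw_k\beta(k)$. The weights $w_k=\Pr\{k_i=k\mid E_i=e\}$ give the ATT of the whole cohort, denoted $\bar\beta$.

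Call a set of units with a common value of $(X_i,k_i)$ a *stratum*. Link two units in the same cell when
$$
d_{ij}:=\frac1{T_0}\sum_{t=-T_0}^{-1}\big(Y_{it}-Y_{it-1}-Y_{jt}+Y_{jt-1}\big)^2\le2\sigma^2+\frac12. \tag{3}
$$

**Lemma 1.** *Uniformly over $\mathcal F_J$ and $J$, with probability $1-O(n^{-2})$, two units are linked if and only if they belong to the same stratum.*

Thus the pretreatment series reveals the strata. It remains to attach types to them.

## 3 Estimation

The procedure has four steps. Its constants are chosen to keep the proofs short and are not tuned for practice.

**1. (form strata)** Take the connected components of the links (3). Let $N_i$ be the number of *other* units in the component of $i$, and let $N_{ig}$ count those in cohort $g$. Set $R=16(K-1)$. For a polynomial $P$ on $\mathbb R^G$ of degree at most $R$, and for $N_i\ge R$, define $[P]_i$ by replacing each monomial $z^a=\prod_gz_g^{a_g}$ with
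$$
\prod_g(N_{ig})_{a_g}\Big/(N_i)_{|a|},\qquad (N)_j=N(N-1)\cdots(N-j+1).
$$
In a true stratum, $[P]_i$ is unbiased for $P(\pi_{k_i})$. Set $[P]_i=0$ if $N_i<R$.

**2. (reweight by stratum size)** Let $L=\lceil\log n/(40R)\rceil$ and $B=80\log n$. With $\mathcal T_L$ the Chebyshev polynomial of degree $L$, define the polynomials
$$
\Phi(\lambda)=\frac{B\,\big(1-\mathcal T_L(1-2\lambda/B)\big)}{2L^2\lambda},\qquad S(\lambda)=1-(1-\Phi(\lambda))^R.
$$
Let $b_N=\binom{n-1}N(n-1)^{-N}$. Define weights $\omega(N)$ by equating coefficients in
$$
\sum_{N=0}^{n-1}\big(1-\omega(N)\big)b_N\lambda^N=S(\lambda)\sum_{N<R}b_N\lambda^N. \tag{4}
$$
These weights let strata of moderate size stand in for those too small to use.

**3. (estimate timing distributions)** Among the values of $(q,\pi)$ allowed by Assumption 2, let $(\hat q,\hat\pi)$ minimize
$$
\max_{|a|\le2K}\Big|\sum_kq_k\pi_k^a-\frac1n\sum_i\omega(N_i)[z^a]_i\Big|.
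$$

**4. (replace the type indicators)** Let
$$
\ell_k(z)=\prod_{l\ne k}\frac{\langle z-\hat\pi_l,\ \hat\pi_k-\hat\pi_l\rangle}{\|\hat\pi_k-\hat\pi_l\|^2},\qquad P_k=1-(1-\ell_k^4)^4,\qquad \hat I_{ik}=\omega(N_i)[P_k]_i.
$$
The polynomial $P_k$ equals one at $\hat\pi_k$ and zero at the other $\hat\pi_l$, and it is flat at all of them. The estimator is
$$
\hat\beta(k)=\frac{\sum_{i:E_i\in\mathcal C_1}\hat I_{ik}W_i}{\sum_{i:E_i\in\mathcal C_1}\hat I_{ik}}-\frac{\sum_{i:E_i\in\mathcal C_0}\hat I_{ik}W_i}{\sum_{i:E_i\in\mathcal C_0}\hat I_{ik}}.
$$

This is the type-specific diff-in-diff estimator with $\hat I_{ik}$ in place of $\mathbf 1\{k_i=k\}$. The weight $\hat I_{ik}$ may be negative, and it need not be accurate for any given unit.

## 4 Asymptotic Theory

We order the estimated types by the permutation that best matches $\hat\pi$ to $\pi$.

**Theorem 1.** *Let $J=o(n\log n)$. Uniformly over $\mathcal F_J$,*
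$$
\max_k\big|\hat\beta(k)-\tilde\beta(k)\big|=O_p\Big(\frac J{n\log n}+n^{-3/4}\Big).
$$

For the converse, fix a *design* $\mu(k,g)=q_k\pi_k(g)$ satisfying Assumption 2. Let $\mathcal F_J^{\rm lin}(\mu)\subset\mathcal F_J$ consist of the distributions under which $(k_i,E_i)$ has law $\mu$ and is independent of $X_i$, and (1) holds for $t<0$ with $|\theta_x|\le K$ and iid $\mathcal N(0,\sigma^2)$ errors. In the lower bounds, estimators may depend on $\mu$.

**Theorem 2.** *There is $c>0$ such that, for all large $n$, all $J$ and $T_0$, every type $k$ and every estimator $\check\beta$,*
$$
\sup_{\mathcal F_J^{\rm lin}(\mu)}\Pr\left\{|\check\beta-\beta(k)|\ge c\min\Big(1,\ \frac1{\sqrt n}+\frac J{n\log n}\Big)\right\}\ge\frac14.
$$
*The same holds for $\bar\beta$ if $\mu(\cdot,e)$ is not in the span of $\{\mu(\cdot,g):g\in\mathcal C_0\}$.*

With two cohorts, the last condition follows from Assumption 2. The two theorems give three exact thresholds.

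**Corollary 1.** *Consider estimation of $\beta(k)$, with convergence required uniformly over $\mathcal F_J$.*

**a.** *Some estimator equals $\tilde\beta(k)+o_p(n^{-1/2})$ if and only if $J=o(\sqrt n\log n)$.*

**b.** *Some estimator is $\sqrt n$-consistent if and only if $J=O(\sqrt n\log n)$.*

**c.** *Some estimator is consistent if and only if $J=o(n\log n)$.*

*The same thresholds hold over $\mathcal F_J^{\rm lin}(\mu)$.*

*Remark 1.* Theorem 2 does not contradict Shin's results, whose Assumption 7 concerns a fixed number of controls and includes a rank condition. It bounds every extension of those results to many dummies. Corollary 1 also shows that, when cell probabilities are unknown, additivity does not improve the rate.

*Remark 2.* Classifying first loses the logarithm. Take $K=2$, $2\le J\le n$, and $J-1$ cells of mass $1/(2n)$, with $X_i$ independent of $(k_i,E_i)$. In (1), draw the $\theta_x$ independently and uniformly from $\{-1,-2\}$. Let errors be iid, let trends vanish from period zero on, and let the treatment effect be $k_i$. In expectation, order $J$ cells contain a single unit that has slope zero and is in cohort $e$. Its posterior type probabilities are proportional to $\mu(k,e)$. Any classifier based on controls, timings and pretreatment outcomes therefore errs on a fixed expected fraction of these units. Each error lowers the conditional mean of the plug-in estimate of $\beta(2)-\beta(1)$ by at least $1/n$. The bias is thus at least of order $J/n$.

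## 5 Extension to the Model with a Known Design

### 5.1 The interpolation order

Theorem 2 exploits unknown cell probabilities. We now remove this uncertainty as well. Let $\mathcal F(\mu,p)\subset\mathcal F_J$ consist of the distributions with
$$
\Pr\{X_i=x,\ k_i=k,\ E_i=g\}=p_x\,\mu(k,g),
$$
where both $p$ and $\mu$ are known. Trends are again restricted only by Assumption 3.

Write $\mu_k=(\mu(k,g))_{g\in\mathcal E}$ for the $k$-th row of the design. For a set of cohorts $\mathcal C$, define the subspace of $\mathbb R^K$
$$
\mathcal V_m(\mathcal C)=\Big\{\Big(\sum_{g\in\mathcal C}\mu(k,g)P_g(\mu_k)\Big)_{k\le K}:\ \text{each }P_g\text{ is a polynomial of degree at most }m-1\Big\}.
$$
The *interpolation order* of $\beta_w$ is
$$
m(w)=\min\{m\ge1:\ w\in\mathcal V_m(\mathcal C_1)\cap\mathcal V_m(\mathcal C_0)\}.
$$
It can be computed by solving linear equations. The idea is that one unit supplies an outcome, while each further unit in its cell supplies one degree of the polynomial. The distribution of the control enters through
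$$
\rho_m(n,p)=\max\Big\{\sum_xp_x\epsilon_x:\ 0\le\epsilon_x\le1,\ \sum_x(np_x)^m\epsilon_x^2\le1\Big\}. \tag{5}
$$

**Theorem 3.** *Fix $\mu$ and $w\ne0$, and let $r=n^{-1/2}+\rho_{m(w)}(n,p)$. There are $c,C>0$, not depending on $n,J,p$ or $T_0$, such that the following hold for all large $n$.*

**a.** *Some estimator satisfies $\sup_{\mathcal F(\mu,p)}\mathbf E(\check\beta-\beta_w)^2\le Cr^2$.*

**b.** *Every estimator satisfies $\sup_{\mathcal F(\mu,p)}\Pr\{|\check\beta-\beta_w|\ge cr\}\ge1/4$.*

The estimator in part a combines only units from the same stratum. Units from other strata of the cell are also informative, since they rule out types. The main step in part b shows that this information never lowers the order.

### 5.2 Consequences

**Proposition 1.**

**a.** *Every $\beta_w$ has order at most $K$. The order of $\beta(k)$ is one plus the least degree of a polynomial that vanishes at all $\mu_l$ with $l\ne k$ but not at $\mu_k$. In particular, it is at least two.*

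**b.** *With two cohorts and $q_k=1/K$, both $\beta(k)$ and $\bar\beta$ have order $K$.*

**c.** *For Lebesgue-almost every design, the order of $\beta(k)$ is $\min\{m:\binom{m-1+G}{G}\ge K\}$.*

**Corollary 2.** *In the setting of Theorem 3, let $m=m(w)\ge2$.*

**a.** *With equally likely cells, the minimax rate is $\min\{1,\ n^{-1/2}(1+J/n)^{(m-1)/2}\}$. Hence $\sqrt n$-consistency is possible if and only if $J=O(n)$, and consistency if and only if $J=o(n^{m/(m-1)})$.*

**b.** *For the least favorable known $p$ on $J$ cells, the rate is $\min\{1,\ n^{-1/2}+J^{1-1/m}/n\}$.*

**c.** *If $X_i$ is instead uniform on $[0,1]$, no estimator is uniformly consistent, however fast $T_0$ grows.*

For six types and equally likely cells, the thresholds for $\beta(k)$ are as follows.

| Design | Order $m$ | Consistency is possible if and only if |
|---|---|---|
| Two cohorts, equally common types | 6 | $J=o(n^{6/5})$ |
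| Two cohorts, almost every design | 3 | $J=o(n^{3/2})$ |
| Five cohorts, almost every design | 2 | $J=o(n^2)$ |

*Remark 3.* The constants in Theorem 3 depend on the design. The result is not uniform over designs that approach one of higher order.

## 6 Conclusion

Long pretreatment series show which units in a cell share a type, but they may not show which type it is. Under Assumptions 1–3, the oracle property of type-specific diff-in-diff extends to unrestricted type-by-cell trends when $J=o(\sqrt n\log n)$. It extends no further, even in the linear model. With an independent control and a known design and cell distribution, the exact rate is governed by an interpolation order, which staggered adoption can reduce. We have not obtained matching upper bounds when timing depends on the control, nor the exact exponent when $p$ is known and $\mu$ is not.

# APPENDIX

Throughout, $n$ is large. Constants $c,C$ may change from line to line and do not depend on $n,J,p$ or $T_0$.

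## A Upper bound with an unknown design

### A.1 Proof of Lemma 1

Take $X_i=X_j$ and condition on the types, cells and timings of both units. By Assumption 1, the two error sequences have mean zero, and they are independent. Hence $\mathbf Ed_{ij}\le2\sigma^2+1/5$ if $k_i=k_j$, and $\mathbf Ed_{ij}\ge2\sigma^2+4/5$ otherwise.

The summands of $d_{ij}$ have mixing coefficients at most twice the bound in Assumption 3-b. Their moments of each order are uniformly bounded. For centered sequences with such moments, and mixing coefficients decaying faster than every polynomial, Rosenthal's inequality gives $\mathbf E|\sum_{t\le T}Z_t|^{2a}\le C_aT^a$ for each integer $a\ge1$ (Doukhan, 1994, Section 1.4, Theorem 2). Thus
$$
\Pr\{|d_{ij}-\mathbf Ed_{ij}|>1/4\}\le C_aT_0^{-a}.
$$
Take $a\ge4\nu$ and sum over pairs. ∎

From now on we analyze the estimators with the true strata in place of the estimated ones.

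### A.2 The size weights

**Lemma 2.** *We have $\omega(N)=0$ for $N<R$ and $\omega(N)=1$ for $N\ge RL$. Also $\Omega:=\max_N|\omega(N)|\le Cn^{1/16}$. For every $u\in[0,1]$ and $N\sim\mathrm{Bin}(n-1,u)$,*
$$
u\,|\mathbf E\,\omega(N)-1|\le\frac C{n\log n}.
$$

*Proof.* The polynomial $\Phi$ has degree $L-1$ and $\Phi(0)=1$. So $S(\lambda)=1+O(\lambda^R)$ at zero, and the right side of (4) has degree less than $RL$. This proves the first claim.

For $N<RL\le B$ we have $b_N\ge N^{-N}\ge B^{-N}$. By Cauchy's estimate, $|1-\omega(N)|$ is at most the maximum modulus of the right side of (4) on the complex circle $|\lambda|=B$. There $|1-2\lambda/B|\le3$, so the Chebyshev recursion gives $|\mathcal T_L(1-2\lambda/B)|\le7^L$ and $|\Phi|\le7^L$. Therefore $\Omega\le CB^R7^{RL}\le Cn^{1/16}$, since $(\log7)/40<1/16$.

If $(n-1)u>40\log n$, Chernoff's bound gives $\Pr\{N<RL\}\le n^{-5}$, and the last claim follows. Otherwise let $\lambda=(n-1)u/(1-u)\le B$. Multiplying (4) by $(1-u)^{n-1}$ gives
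$$
\mathbf E[1-\omega(N)]=S(\lambda)\Pr\{N<R\}.
$$
Writing $1-2\lambda/B=\cos\vartheta$, we have $\Phi=\sin^2(L\vartheta/2)/(L^2\sin^2(\vartheta/2))$. Thus $0\le\Phi\le\min\{1,B/(L^2\lambda)\}$ and $0\le S\le R\Phi$. It follows that
$$
uS(\lambda)\le\frac{\lambda S(\lambda)}{n-1}\le\frac{RB}{L^2(n-1)}\le\frac C{n\log n}.\qquad∎
$$

### A.3 Reproducing the oracle's sample moments

**Lemma 3.** *Let $V_i$ be a fixed function of the data of unit $i$ with $\mathbf E[V_i^2\mid X_i,k_i]\le C$. Let $P$ be a nonrandom polynomial of degree at most $R$ with bounded coefficients, and set*
$$
\mathcal R(P)=\frac1n\sum_iV_i\big(\omega(N_i)[P]_i-P(\pi_{k_i})\big).
$$
*Then $\|\mathcal R(P)\|_{L^2}\le C\eta$, where $\eta=n^{-1/2}+J/(n\log n)$. If $\nabla P(\pi_k)=0$ for every $k$, then $n^{-1/2}$ can be replaced with $n^{-3/4}$.*

*Proof.* Condition on $\mathcal H=(X_i,k_i)_{i\le n}$. The strata are then independent, and $V_i$ is independent of $[P]_i$. With $n_s$ the size of stratum $s$,
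$$
n\,\mathbf E[\mathcal R(P)\mid\mathcal H]=\sum_sf_s(n_s),\qquad f_s(j)=v_s\,j\,(\omega(j-1)-1),\quad f_s(0)=0,
$$
for bounded constants $v_s$. There are at most $KJ$ strata. Lemma 2, with $u$ the probability of a stratum, gives $|\mathbf E\mathcal R(P)|\le CJ/(n\log n)$.

The Efron–Stein inequality bounds $\mathrm{Var}(Z)$ by $\sum_i\mathbf E(Z-Z_i)^2$, for any $Z_i$ not depending on the $i$-th independent input (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Deleting unit $i$ changes $\sum_sf_s(n_s)$ by at most $CL\Omega$, and only if $N_i\le RL$. At most $KJ(RL+1)$ units have this property. Hence
$$
\mathrm{Var}\big(\mathbf E[\mathcal R(P)\mid\mathcal H]\big)\le CJL^3\Omega^2/n^2.
$$

It remains to bound the conditional variance. A stratum with $n_s\le RL$ contributes a term of $L^2$ norm at most $CL\Omega$ to $n\mathcal R(P)$. In a larger stratum, $\omega(N_i)=1$. Let $\bar z_i=(N_{ig}/N_i)_g$. Comparing sampling with and without replacement gives $|[P]_i-P(\bar z_i)|\le C/N_i$. By Taylor's theorem, $[P]_i-P(\pi_{k_i})$ has conditional $L^2$ norm $O(N_i^{-1/2})$ in general, and $O(N_i^{-1})$ when the gradients vanish. By the triangle inequality, the stratum's contribution has squared norm $O(n_s)$ in the first case and $O(1)$ in the second.

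Summing over strata gives $\mathrm{Var}\,\mathcal R(P)\le CJL^3\Omega^2/n^2+C/n$, where the last term is absent when the gradients vanish. Finally,
$$
\frac{\sqrt{JL^3}\,\Omega}n\le\frac J{n\log n}+\frac{L^3\Omega^2\log n}n\le\frac J{n\log n}+Cn^{-3/4}.\qquad∎
$$

### A.4 Proof of Theorem 1

Apply Lemma 3 with $V_i=1$. The criterion in Step 3 is $O_p(\eta)$ at the truth, and hence at its minimizer. So the measures placing mass $q_k$ at $\pi_k$ and mass $\hat q_k$ at $\hat\pi_k$ have moments up to degree $2K$ that differ by $O_p(\eta)$. Integrating $\prod_l\|z-\hat\pi_l\|^2$ against both gives
$$
\sum_kq_k\prod_l\|\pi_k-\hat\pi_l\|^2=O_p(\eta).
$$
Since the $\hat\pi_l$ are separated, all but one factor in each product are at least $1/(4M^2)$. Since $\eta\to0$ and the $\pi_k$ are separated, after relabeling
$$
\max_k\|\hat\pi_k-\pi_k\|=O_p(\eta^{1/2}).
$$

Let $P_k^0$ be the polynomial of Step 4 built from the true $\pi$. For $V_i$ as in Lemma 3,
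$$
\frac1n\sum_iV_i\big(\hat I_{ik}-\mathbf 1\{k_i=k\}\big)=\mathcal R(P_k^0)+\mathcal R(P_k-P_k^0)+\frac1n\sum_iV_i\big(P_k(\pi_{k_i})-\mathbf 1\{k_i=k\}\big).
$$
The first term is $O_p(J/(n\log n)+n^{-3/4})$, because $\nabla P_k^0$ vanishes at every $\pi_l$. The coefficients of $P_k-P_k^0$ are $O_p(\eta^{1/2})$, so Lemma 3, applied to each monomial, makes the second term $O_p(\eta^{3/2})$. On the simplex, $|P_k(z)-\mathbf 1\{l=k\}|\le C\|z-\hat\pi_l\|^4$, so the third term is $O_p(\eta^2)$.

The sum is therefore $O_p(J/(n\log n)+n^{-3/4})$. Apply this with $V_i=\mathbf 1\{E_i\in\mathcal C_j\}$ and $V_i=W_i\mathbf 1\{E_i\in\mathcal C_j\}$ for $j=0,1$. The oracle's denominators, divided by $n$, are at least $M^{-2}-o_p(1)$. Taking ratios proves the theorem. ∎

## B Lower bound in the linear model

### B.1 A family of examples

Let $(k_i,E_i)\sim\mu$ be independent of $X_i$, and fix $\mathcal C\in\{\mathcal C_1,\mathcal C_0\}$. Give each cell distinct integer slopes $\gamma_x(1),\dots,\gamma_x(K)\in[-K,K]$, a *marked type* $\kappa_x$, and a sign $s_x\in\{-1,0,1\}$. Outcomes start at zero and follow
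$$
Y_{it}-Y_{it-1}=\gamma_{X_i}(k_i)+\mathbf 1\{t=\tau\}Z_i+U_{it},\qquad Z_i=s_{X_i}\mathbf 1\{k_i=\kappa_{X_i},\ E_i\in\mathcal C\},
$$
with iid $\mathcal N(0,\sigma^2)$ errors independent of everything else. The potential outcomes are as follows.

- If $\mathcal C=\mathcal C_1$, let $\delta_t(k,x)=\gamma_x(k)$, and let timing $e$ have effect $s_x\mathbf 1\{k=\kappa_x,\ t\ge\tau\}$.
- If $\mathcal C=\mathcal C_0$, let $\delta_t(k,x)=\gamma_x(k)+s_x\mathbf 1\{k=\kappa_x,\ t=\tau\}$, and let every timing $g\le\tau$ have effect $-s_x\mathbf 1\{k=\kappa_x,\ t\ge\tau\}$.

All other effects are zero. Assumptions 1–3 hold. In the first case $\beta_w=\psi$ and in the second $\beta_w=-\psi$, where
$$
\psi=\sum_xp_xs_xw_{\kappa_x}.
$$
For every $T_0$, the sample can be simulated from the *reduced data* $(X_i,\gamma_{X_i}(k_i),E_i,Z_i)_{i\le n}$. It therefore suffices to bound distances between laws of the reduced data.

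We use the usual testing argument. Suppose two priors, indexed by $\pm$, induce data laws within total variation $1/4$. Suppose the target is at least $\Delta$ under one and at most $-\Delta$ under the other, each with prior probability at least $7/8$. The sign of any estimator is wrong with probability at least $3/8$ under one of the priors. Hence, at some distribution, its error is at least $\Delta$ with probability at least $1/4$.

This first gives a bound of order $n^{-1/2}$, for any $p$. Take $s_x=0$ and $\gamma_x(k)=k$. For one type with $w_k\ne0$, give timing $e$ the effect $\pm\sigma/(4\sqrt n)$ from period $\tau$ on. The Kullback–Leibler divergence is at most $1/8$, even with observed types. By Pinsker's inequality, the total variation is at most $1/4$.

### B.2 Proof of Theorem 2

By the last paragraph, we may assume $J\ge\sqrt n$. Take $\mathcal C=\mathcal C_1$ for $\beta(k)$ and $\mathcal C=\mathcal C_0$ for $\bar\beta$. In both cases, the weight vector $w$ lies outside the span of $\{\mu(\cdot,g):g\in\mathcal C\}$. Choose $h\in\mathbb R^K$ orthogonal to that span, with $\sum_k|h_k|=1$ and $\langle h,w\rangle>0$.

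*A signed measure.* Let $D=\lceil3\log n\rceil$ and $I=[1/D,\ D/20]$. The affine map from $I$ onto $[-1,1]$ sends zero to a point of modulus at most $1+80/D^2$. By the extremal property of Chebyshev polynomials, every polynomial $Q$ of degree at most $D$ satisfies
$$
|Q(0)|\le\mathcal T_D(1+80/D^2)\max_I|Q|\le\exp(13)\max_I|Q|.
$$
Here we used $\mathcal T_D(1+y)\le\exp(D\sqrt{2y})$. So the constant 1 has uniform distance at least $\exp(-13)$ from the span of $\lambda,\dots,\lambda^D$ on $I$. The Hahn–Banach and Riesz theorems give a signed measure $\zeta$ on $I$ with
$$
|\zeta|(I)=1,\qquad \zeta(I)\ge\exp(-13),\qquad \int\lambda^j\,d\zeta=0\quad(1\le j\le D).
$$
Let $\chi=d\zeta/d|\zeta|\in\{-1,1\}$, and set $\chi(0)=1$.

*The priors.* Let $J'=\min\{J-1,\ nD\}$. Independently for each $x\le J'$, draw $\lambda_x$ from $|\zeta|(d\lambda)/(D\lambda)$, with the remaining mass placed at zero. Independently draw $\kappa_x$ with probabilities $|h_k|$. Set
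$$
\gamma_x(k)=k-\kappa_x,\qquad s_x=\pm\chi(\lambda_x)\,\mathrm{sign}(h_{\kappa_x}).
$$
Cell $J$ has $\lambda_J=2n$, $s_J=0$ and $\gamma_J(k)=k$. Any remaining cells have $\lambda_x=0$. Put $\Lambda=\sum_x\lambda_x$ and $p_x=\lambda_x/\Lambda$. Both priors are supported on $\mathcal F_J^{\rm lin}(\mu)$.

For $x\le J'$,
$$
\mathbf E\lambda_x=1/D,\qquad \mathbf E\lambda_x^2\le1,\qquad \mathbf E[\lambda_xs_xw_{\kappa_x}]=\pm\zeta(I)\langle h,w\rangle/D.
$$
Since $\sqrt{J'}=o(J'/D)$, Chebyshev's inequality shows that, with prior probability tending to one, $\Lambda\le4n$ and
$$
\pm\psi\ge\frac{cJ'}{nD}\ge c'\min\Big\{1,\frac J{n\log n}\Big\}. \tag{6}
$$

*Indistinguishability.* Suppose first that the cells receive independent $\mathrm{Poisson}(\lambda_x)$ numbers of units. Their data are then independent under each prior. Fix $x\le J'$. Let $o$ be an ordered list of $N$ reduced observations in that cell, with probability $f(o\mid\kappa,s)$ given $N$, $\kappa_x=\kappa$ and $s_x=s$. The empty list has the same probability under both priors. For $N\ge1$, the difference in probability is
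$$
\left(\int\frac{\exp(-\lambda)\lambda^N}{N!}\,\frac{\zeta(d\lambda)}{D\lambda}\right)\left(\sum_\kappa h_\kappa\big[f(o\mid\kappa,1)-f(o\mid\kappa,-1)\big]\right). \tag{7}
$$

For $N=1$, the bracket is zero unless the unit has slope zero, a timing $g\in\mathcal C$, and $Z=z\ne0$. It then equals $z\mu(\kappa,g)$. So the second factor vanishes by the choice of $h$.

For each $N\ge2$, the absolute values of the second factor sum over $o$ to at most 2. In the first factor, expand $\exp(-\lambda)=\sum_j(-\lambda)^j/j!$. The terms with $N+j\le D$ integrate to zero. The total variation for this cell is therefore at most
$$
\sum_{N+j>D}\frac{(D/20)^{N+j}}{N!\,j!}=\sum_{l>D}\frac{(D/10)^l}{l!}\le\sum_{l>D}(0.28)^l\le\exp(-D)\le n^{-3}.
$$
Over all cells it is at most $J'n^{-3}\to0$.

Finally, shuffle the units and keep the first $n$. Given the parameters and a total count of at least $n$, this yields an iid sample of size $n$. Since $\Lambda\ge2n$, the count falls short with probability $o(1)$, uniformly. So the two laws of the original sample are also within total variation $o(1)$. Together with (6) and Section B.1, this proves the theorem. ∎

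### B.3 Proof of Corollary 1

Theorem 1 gives sufficiency, and Theorem 2 gives necessity in parts b and c. For part a, suppose $J\ge c\sqrt n\log n$ along a subsequence. The priors of Section B.2 then satisfy $\pm\beta(k)\ge c'/\sqrt n$ with probability tending to one.

An estimator $\check\beta$ that is uniformly equivalent to the oracle is uniformly asymptotically normal around $\beta(k)$, with variance of order $1/n$. Hence, for some $c''>0$, $\Pr\{\check\beta>0\}$ is eventually at least $1/2+c''$ under one prior and at most $1/2-c''$ under the other. This contradicts the vanishing total variation. ∎

## C Proofs for the known design

Write $m=m(w)$ and $\rho=\rho_m(n,p)$, and discard cells with $p_x=0$.

### C.1 Proof of Theorem 3-a

*Choice of cells.* Let $\epsilon_x=\min\{1,\ p_x/(\rho(np_x)^m)\}$ and $A=\sum_xp_x\epsilon_x$. Then $\sum_x(np_x)^m\epsilon_x^2\le A/\rho$. If $A>\rho$, the vector $\epsilon\sqrt{\rho/A}$ would be feasible in (5) with value $\sqrt{A\rho}>\rho$. So $A\le\rho$. For $\mathcal S=\{x:\epsilon_x<1\}$, this gives
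$$
\sum_{x\notin\mathcal S}p_x\le\rho,\qquad \sum_{x\in\mathcal S}\frac{p_x^2}{(np_x)^m}\le\rho^2. \tag{8}
$$

*The estimator.* Fix $j\in\{0,1\}$. By Assumption 1, $v_j(k,x)=\mathbf E[W_i\mid k_i=k,X_i=x,E_i=g]$ is the same for all $g\in\mathcal C_j$. Moreover,
$$
\beta_w=\sum_xp_x\sum_kw_k\big(v_1(k,x)-v_0(k,x)\big).
$$
Since $w\in\mathcal V_m(\mathcal C_j)$, it is a fixed linear combination of vectors $(\mu(k,g_1)\cdots\mu(k,g_l))_k$ with $l\le m$ and $g_1\in\mathcal C_j$. For each such vector, average the kernel
$$
W_{i_1}\,p_{X_{i_1}}^{1-l}\,\mathbf 1\{X_{i_1}\in\mathcal S\}\ \mathbf 1\{i_1,\dots,i_l\text{ share a stratum}\}\prod_{u=1}^l\mathbf 1\{E_{i_u}=g_u\}
$$
over ordered tuples of distinct units. Its mean is $\sum_{x\in\mathcal S}p_x\sum_kv_j(k,x)\prod_u\mu(k,g_u)$. Take the corresponding linear combination for $j=1$ and subtract that for $j=0$. By (8), the result has bias $O(\rho)$.

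*Variance.* Two kernels that share exactly $a\ge1$ units have a nonzero product only if all $2l-a$ units lie in one cell. Their expected absolute product is thus at most $C\sum_{x\in\mathcal S}p_x^{2-a}$. A fraction $O(n^{-a})$ of pairs of tuples share $a$ units. By (8), the variance is at most
$$
C\sum_{a=1}^m\sum_{x\in\mathcal S}\frac{p_x^2}{(np_x)^a}\le C\sum_{x\in\mathcal S}p_x^2\Big(\frac1{np_x}+\frac1{(np_x)^m}\Big)\le C\Big(\frac1n+\rho^2\Big).
$$
Truncate the estimator to a fixed interval containing all possible values of $\beta_w$. By Lemma 1, estimating the strata then adds $O(n^{-2})$ to the mean squared error. ∎

### C.2 Proof of Theorem 3-b

By Section B.1, we may assume $\rho\ge An^{-1/2}$ for a large constant $A$. Then $m\ge2$, since $\rho_1\le n^{-1/2}$ by the Cauchy–Schwarz inequality. Choose $\mathcal C\in\{\mathcal C_1,\mathcal C_0\}$ with $w\notin\mathcal V_{m-1}(\mathcal C)$. Choose $h\perp\mathcal V_{m-1}(\mathcal C)$ with $\sum_k|h_k|=1$ and $\langle h,w\rangle>0$.

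*The priors.* Let $\epsilon$ attain (5). By Cauchy–Schwarz, the cells with $np_x>1$ contribute at most $n^{-1/2}\le\rho/2$ to its value. Give them $s_x=0$ and $\gamma_x(k)=k$. In each other cell, draw independently:

- a uniformly random permutation $\gamma_x$ of $\{1,\dots,K\}$;
- a marked type $\kappa_x$ with probabilities $|h_k|$;
- a variable $\xi_x\in\{-1,1\}$ with mean $\pm\epsilon_x/8$.

Set $s_x=\xi_x\,\mathrm{sign}(h_{\kappa_x})$. Then $\pm\psi$ has mean at least $\langle h,w\rangle\rho/16$ and variance at most $\max_kw_k^2/n$. For large $A$, we get $\pm\psi\ge\langle h,w\rangle\rho/32$ with prior probability at least $7/8$.

*Small cells carry no information.* We claim that a cell with $N\le m-1$ units has the same law under both priors. Let $f(o\mid\kappa,s)$ be the probability of its reduced data, averaged over $\gamma_x$. The difference between the priors is
$$
\frac{\epsilon_x}8\sum_\kappa h_\kappa\big[f(o\mid\kappa,1)-f(o\mid\kappa,-1)\big]. \tag{9}
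$$
If every $Z_i$ in $o$ is zero, then $f$ does not depend on $s$, and (9) vanishes.

Otherwise, any possible $o$ reveals the sign $s$. The slopes split its units into blocks $0,1,\dots,l$, where block 0 contains the units with $Z_i\ne0$. Let $a_j$ be the vector of cohort counts in block $j$. Then $f(o\mid\kappa,-s)=0$ and
$$
f(o\mid\kappa,s)=\frac{(K-l-1)!}{K!}\ \mu_\kappa^{a_0}\sum_{\substack{k_1,\dots,k_l\ \text{distinct}\\ \text{and different from }\kappa}}\ \prod_{j=1}^l\mu_{k_j}^{a_j}.
$$
By inclusion–exclusion over coincidences among $k_1,\dots,k_l$, the sum is a linear combination of the products
$$
\prod_{H\in\Pi}\Big(\sum_{k=1}^K\mu_k^{a_H}-\mu_\kappa^{a_H}\Big),\qquad a_H=\sum_{j\in H}a_j,
$$
where $\Pi$ ranges over partitions of $\{1,\dots,l\}$. The coefficients do not depend on $\kappa$. The sum is therefore a fixed polynomial of degree at most $N-|a_0|$, evaluated at $\mu_\kappa$. The monomial $\mu_\kappa^{a_0}$ contains a factor $\mu(\kappa,g)$ with $g\in\mathcal C$. Consequently,
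$$
\big(f(o\mid\kappa,s)\big)_{\kappa\le K}\in\mathcal V_N(\mathcal C)\subset\mathcal V_{m-1}(\mathcal C).
$$
So (9) vanishes, which proves the claim.

*The remaining cells.* The vector $(X_i)_{i\le n}$ has the same law under both priors, and given it the cells are independent. A cell with at least $m$ units contributes at most the Kullback–Leibler divergence between the two laws of $\xi_x$, which is at most $3\epsilon_x^2/64$. Cell $x$ has at least $m$ units with probability at most $(np_x)^m$. By (5), the total divergence is at most $3/64$, so the total variation is below $1/4$. Section B.1 completes the proof. ∎

### C.3 Proof of Proposition 1

**a.** The rows $\mu_k$ are distinct by Assumption 2. The formula for $\ell_k$, with the rows in place of $\hat\pi$, gives interpolating polynomials of degree $K-1$. Since all entries of $\mu$ are positive, $\mathcal V_K(\mathcal C)=\mathbb R^K$. The $k$-th unit vector lies in $\mathcal V_m(\mathcal C_1)$ exactly when a polynomial of degree at most $m-1$ vanishes at every row but $\mu_k$. That polynomial also places it in $\mathcal V_m(\mathcal C_0)$. No constant polynomial has this property.

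**b.** The rows are $(z_k,1-z_k)/K$ with distinct $z_k=\pi_k(e)$. On this line, a polynomial as in part a is nonzero and has $K-1$ roots. So $\beta(k)$ has order $K$. For $\bar\beta$, membership in $\mathcal V_m(\mathcal C_0)$ requires $z_k=(1-z_k)P(z_k)$ for all $k$, with $\deg P\le m-1$. The polynomial $(1-z)P(z)-z$ has $K$ roots and equals $-1$ at $z=1$. Hence $m\ge K$.

**c.** Polynomials on $\mathbb R^G$ of degree at most $m-1$ form a space of dimension $D_m=\binom{m-1+G}G$. Distinct monomials are linearly independent functions, so no square minor of their evaluation matrix vanishes identically as a function of the points. Thus, for almost every $K$ points, any $\min\{K,D_m\}$ of them impose independent conditions. This property is invariant under a common rescaling, so it holds for almost every design. If $D_m\ge K$, any values can be interpolated. If $D_m\le K-1$, a polynomial vanishing at $K-1$ rows is zero. Now apply part a. ∎

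### C.4 Proof of Corollary 2

**a.** By symmetry and convexity, a constant $\epsilon$ attains (5). Hence $\rho=\min\{1,(J^{m-1}/n^m)^{1/2}\}$.

**b.** For feasible $\epsilon$ and $m\ge2$, we have $\sum_x(np_x\epsilon_x)^m\le1$. Hölder's inequality gives $\rho\le J^{1-1/m}/n$, and trivially $\rho\le1$. For $J\ge2$, this order is attained by taking $J-1$ cells of mass $\min\{(J-1)^{-1},\ (J-1)^{-1/m}/n\}$ with $\epsilon_x=1$. For $J=1$, the term $n^{-1/2}$ dominates.

**c.** Split $[0,1]$ into $n^2$ equal intervals and use them as the cells in Section C.2. The position of $X_i$ within its interval is independent noise. Part a gives $\rho=1$, so Theorem 3-b rules out uniform consistency. ∎
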